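# A Quantum Verifier Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much faster verification can become when a quantum certificate is lengthened. Passing from $b_1$ to $b_2$ qubits lowers the query complexity of any problem by a factor of $O(\min\{2^{b_2-b_1},2^{b_2/2}\})$, and this bound is attained for all $b_1\le b_2$. Each added qubit can therefore be worth a factor of $2$, although each added classical bit is worth only $\sqrt2$ to a quantum verifier. We then show that the trade-off of any real unitary oracle is reproduced, up to constants, by a partial Boolean function. Finally, we characterize the possible trade-off curves up to the square root of a logarithm.

*Keywords:* Quantum Merlin–Arthur proofs, Certificate length, Query complexity, Hierarchy theorems.

## 1. Introduction

A hierarchy theorem says what an additional amount of a resource can buy. Kaptein [1] studied this question for certificate length. The proof of his Verifier Trade-off Theorem shows that $\Delta$ more bits speed up deterministic verification by a factor of $O(2^\Delta)$. He asks whether such bounds are tight and what they become for quantum certificates.

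There is a natural guess. A quantum verifier can search over $\Delta$ missing classical bits at cost $O(2^{\Delta/2})$. It can also replace an entire $b$-qubit certificate by a search of cost about $2^{b/2}$. One would expect $\Delta$ missing qubits to cost $2^{\Delta/2}$ as well.

We show that this guess is wrong. Suppose that, for some problem:

- every verifier with $b_1$ certificate qubits needs $f$ queries;
- some verifier with $b_2\ge b_1$ certificate qubits makes $g$ queries.

Theorem 4.1 states that
$$\frac fg=O\big(\sigma(b_1,b_2)\big),\qquad \sigma(b_1,b_2):=\min\{2^{b_2-b_1},\,2^{b_2/2}\},$$
and that this is optimal for every pair $b_1,b_2$. So as long as half of the certificate is kept, quantum search gives no general improvement on the bound of [1].

We develop three applications:

- **Boolean Inputs.** The bound remains optimal when the input is an ordinary bit string (Theorem 5.1 and Corollary 5.6).
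- **The Shape of the Hierarchy.** Every nonincreasing curve that obeys the bound is nearly the trade-off curve of some problem (Theorem 5.7).
- **Running Time.** Relative to a unitary oracle, the lower bound holds for the verification time of a language (Corollary 5.8).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the trade-off, Section 5 contains the applications, and Section 6 describes what remains open.

## 2. Related Work

The closest work is that of Aaronson and Kuperberg [2]. They showed that detecting a marked $n$-qubit state with an $m$-bit classical certificate takes $\Omega(\sqrt{2^n/(m+1)})$ queries, while one query suffices with $n$ qubits. Barhoush [6] extended the lower bound to classical interaction. We determine the complexity for every number of certificate qubits.

Marriott and Watrous [3] showed how to reduce error without lengthening a certificate, and then how to replace the whole certificate by a maximally mixed state. Many lower bounds begin with this replacement, including the recent trade-offs of Bun, Juvekar and King [7]. Those results do not identify the largest possible value of an additional qubit.

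Our upper bound replaces only a part of the certificate, as in the state restoration of Farhi et al. [8]. It avoids logarithmic losses by adapting the recursion of Høyer, Mosca and de Wolf [4]. Our lower bound starts from the hybrid argument [5]. It then discards directions of large variance, a device used in matrix discrepancy by Bansal, Jiang and Meka [9].

Hiding quantum operations behind classical oracles is the subject of quantum obfuscation [11, 12, 13]. We claim no priority for that idea, and we have not compared our encoding in detail with the recent preprint [13]. Our encoding is a matrix version of Forrelation [14], analyzed by purifying the oracle in the spirit of [15, 16]. Lemmas 5.3 and 5.4 follow the approach of fixing influential variables [17]. The requirement particular to our setting is to lose only a constant factor in queries and no certificate qubits, even though the certificate may depend on the entire encoding.

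## 3. Preliminaries

### 3.1 Defining Problems and Verifiers

**Definition 3.1 (Problem).** A *problem* $F$ consists of two disjoint, finite, nonempty sets of $N\times N$ unitaries, its yes-instances and no-instances. A *query* to an instance $U$ applies $U$, $U^{-1}$ or $I$, as selected by a control register. The problem is *real* if its instances are real matrices. It is *Boolean* if they are diagonal with entries $\pm1$.

Boolean problems are exactly partial Boolean functions with the usual quantum bit queries.

**Definition 3.2 (Verifier).** A *verifier* with a $b$-qubit certificate receives a state $\varphi\in\mathbb C^d$, where $d=2^b$. It appends a separable workspace in a fixed state, alternates fixed unitaries with queries, and makes a two-outcome measurement. Its acceptance probability is $\varphi^\dagger A\varphi$, where $A=A(U)$ is its *acceptance operator*. It verifies $F$ if $\|A\|\ge2/3$ on yes-instances and $\|A\|\le1/3$ on no-instances.

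### 3.2 Problem-Level Bounds

We write $Q_b(F)$ for the least number of queries of a verifier for $F$ with a $b$-qubit certificate. This number is positive and nonincreasing in $b$, and it is finite by tomography. Constants in theorem statements are absolute.

### 3.3 Fundamental Facts

**Error reduction** [3]. A $g$-query verifier with acceptance operator $A$ can be turned into one with the same certificate, $O(g\log(1/\varepsilon))$ queries, and acceptance operator $h(A)$. Here $h:[0,1]\to[0,1]$ is at most $\varepsilon$ on $[0,1/3]$ and at least $1-\varepsilon$ on $[2/3,1]$.

**Gaussian estimates** [18, 19, 20]. The following hold for standard Gaussian measure in any dimension.

- If $f_1,\dots,f_m$ are $L$-Lipschitz, then $\mathbb E\max_i f_i\le\max_i\mathbb Ef_i+L\sqrt{2\ln m}$.
- The least singular value of an $n\times r$ Gaussian matrix has mean at least $\sqrt n-\sqrt r$.
- The Poincaré inequality states that $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.
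- Polynomials are dense in $L^4$. A polynomial of degree at most $k$ satisfies the hypercontractive inequality $\|f\|_4\le3^{k/2}\|f\|_2$.

The last inequality extends to Hilbert-space-valued polynomials, by applying the triangle inequality in $L^2$ to the sum of the squared coordinates.

**Random subspaces** [21]. The projection of a unit vector of $\mathbb C^D$ onto a uniformly random $k$-dimensional subspace has squared length at least $k/(2D)$, except with probability at most $e^{-k/11}$.

## 4. The Quantum Verifier Trade-Off Hierarchy

**Theorem 4.1 (Quantum Verifier Trade-off Theorem).**

1. *Every problem $F$ satisfies $Q_{b_1}(F)=O(\sigma(b_1,b_2)\,Q_{b_2}(F))$ for all $b_1\le b_2$.*
2. *For every $b_2$ there is a real problem $F$ with $Q_{b_2}(F)=1$ and $Q_{b_1}(F)=\Omega(\sigma(b_1,b_2))$ for all $b_1\le b_2$.*

Each part rests on one lemma.

**Lemma 4.2 (Completing a Certificate).** *Let a $g$-query verifier for $F$ have acceptance operator $A$ on $\mathbb C^D$, and let $P$ be the spectral projector of $A$ for $[2/3,1]$. Suppose a fixed isometry $J:\mathbb C^d\to\mathbb C^D\otimes\mathbb C^K$ satisfies $\|(P\otimes I)J\|\ge\alpha>0$ on every yes-instance. Then $F$ has a verifier with certificate space $\mathbb C^d$ and $O(g/\alpha)$ queries.*

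**Proof.** We omit identity factors. Say that a circuit $C$ *implements* $B$ if $B=\kappa^\dagger C\iota$ for fixed isometries $\iota,\kappa$. In that case
$$-C(2\iota\iota^\dagger-I)C^\dagger(2\kappa\kappa^\dagger-I)C$$
implements $B(3-4B^\dagger B)$. Running a verifier, copying its answer to a fresh qubit, and running it backwards implements its acceptance operator. Implemented operators can be multiplied by using fresh ancillas.

Let $h_j$ be the error-reduction function for $\varepsilon_j=100^{-j}$, and define
$$B_1=h_1(A)J,\qquad B_{j+1}=h_{j+1}(A)\,B_j(3-4B_j^\dagger B_j).$$
The costs obey $c_{j+1}=3c_j+O(jg)$, so a circuit $C_j$ with $O(3^jg)$ queries implements $B_j$.

*Test $j$* applies $C_j\iota$ and accepts if the state is found in the range of $\kappa$. Otherwise it applies $C_j^\dagger$ and accepts if the state is found outside the range of $\iota$. Its non-accepting branch applies $I-B_j^\dagger B_j$ to the certificate.

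Let $m\ge1$ be least with $3^{m-1}\alpha\ge1$. Put $r_j=100\cdot2^{\min\{j,m-j\}}$ for $1\le j\le m$, so that $\sum_j1/r_j\le0.03$. The new verifier runs test $j$ a total of $r_j$ times for each $j$, and rejects if no test accepts. Its cost is $O(\sum_j2^{m-j}3^jg)=O(g/\alpha)$. It rejects $\varphi$ with probability $\|R\varphi\|^2$, where
$$R=\prod_j(I-B_j^\dagger B_j)^{r_j}.$$

On a no-instance, $\|B_j\|\le\varepsilon_j$. Hence $\|I-R\|\le\sum_jr_j\varepsilon_j^2<0.03$, and every certificate is accepted with probability below $0.06$.

On a yes-instance, suppose that $\|B_j\|^2<1/r_j$ for every $j$. Since $P$ commutes with $h_j(A)$,
$$\|PB_m\|\ge3^{m-1}\alpha\prod_j(1-\varepsilon_j)\Big(1-\frac4{3r_j}\Big)>0.9,$$
which contradicts $\|B_m\|<0.1$. So some factor $(I-B_j^\dagger B_j)^{r_j}$ has a singular value at most $1/e$. All factors are square contractions, so $R$ also has such a singular value. Some certificate is therefore accepted with probability at least $1-e^{-2}$. ∎

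**Proof of Theorem 4.1(1).** Put $d=2^{b_1}$ and $K=2^{b_2-b_1}$. Let $J\varphi=\varphi\otimes K^{-1/2}\sum_k|k\rangle|k\rangle$, where the first two registers form the long certificate.

View a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^K$ as a $d\times K$ matrix. Then $(\psi^\dagger\otimes I)J$ is $K^{-1/2}$ times the adjoint of that matrix. The matrix has Frobenius norm $1$ and rank at most $\min\{d,K\}$, so
$$\|(\psi^\dagger\otimes I)J\|\ge(K\min\{d,K\})^{-1/2}=1/\sigma(b_1,b_2).\tag{1}$$
Take $\psi$ in the range of $P$ and apply Lemma 4.2. ∎

For the lower bound we choose the hard instance after seeing the verifier.

**Lemma 4.3 (A Neglected Subspace).** *Let $V:\mathbb C^d\to\mathbb C^N\otimes\mathcal W$ be an isometry and let $1\le r\le N/8$. Some real projector $P$ of rank $r$ satisfies*
$$\|(P\otimes I)V\|\le6\sqrt{r/N}+24\,d/N.$$

**Proof.** Let $S$ be the entrywise real part of $\operatorname{Tr}_{\mathcal W}VV^\dagger$. It is positive semidefinite and has trace $d$. For a unit vector $\varphi$, define $S_\varphi$ in the same way from $V\varphi\varphi^\dagger V^\dagger$. Then $0\preceq S_\varphi\preceq S$ and $\operatorname{Tr}S_\varphi=1$. For real $x$,
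$$\|(x^T\otimes I)V\varphi\|^2=x^TS_\varphi x.$$

Let $L_\lambda\subseteq\mathbb R^N$ be spanned by the eigenvectors of $S$ with eigenvalue at most $\lambda$. Its codimension is at most $d/\lambda$. Let $G$ have $r$ independent standard Gaussian columns in $L_\lambda$. For fixed $\varphi$, the function $G\mapsto\|(G^T\otimes I)V\varphi\|$ is $\sqrt\lambda$-Lipschitz and has mean at most $\sqrt r$.

The unit sphere of $\mathbb C^d$ has a $1/2$-net with at most $25^d$ points, and an operator norm is at most twice the maximum over this net. Therefore
$$\mathbb E\|(G^T\otimes I)V\|\le2\sqrt r+6\sqrt{\lambda d}.\tag{2}$$

Take $\lambda=2d/N$. Then $\dim L_\lambda\ge N/2$, so $\mathbb E\,s_{\min}(G)\ge\sqrt{N/8}$. Comparing the two expectations, some $G$ of rank $r$ satisfies
$$\frac{\|(G^T\otimes I)V\|}{s_{\min}(G)}\le6\sqrt{r/N}+24\,d/N.$$
The projector $P=G(G^TG)^{-1}G^T$ has the required property. ∎

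**Proof of Theorem 4.1(2).** Consider any problem whose no-instance is $I$ and whose yes-instances are reflections $I-2P$. Run a $q$-query verifier on $I$, and let $V_t$ map its certificate to its state before query $t$. Put $V=q^{-1/2}\sum_tV_t\otimes|t\rangle$, which is an isometry.

Replacing $I$ by $I-2P$, one query at a time, moves the final state by at most
$$2\sum_t\|(P\otimes I)V_t\varphi\|\le2q\,\|(P\otimes I)V\|.$$
For some $\varphi$ the state must move by at least $\sqrt{2/3}-\sqrt{1/3}>1/5$. Hence
$$\|(P\otimes I)V\|\ge\frac1{10q}\quad\text{for every yes-instance.}\tag{3}$$

Let $N$ be a power of two and let $r\le N/8$. Define $\mathrm{MARK}_{N,r}$ by letting $P$ range over a finite $1/N$-net, in operator norm, of the real projectors of rank $r$. By Lemma 4.3, some yes-instance has $\|(P\otimes I)V\|\le6\sqrt{r/N}+25d/N$. Together with (3), this gives the lower bound in
$$Q_b(\mathrm{MARK}_{N,r})=\Theta\Big(\max\big\{1,\ \min\{\sqrt{N/r},\ N/2^b\}\big\}\Big).\tag{4}$$

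For the upper bound, the Hadamard test uses $\log_2N$ certificate qubits and one query, and has acceptance operator $P$. Part (1) then gives $O(N/2^b)$ queries when $2^b\le N$. Lemma 4.2, with $d=1$ and a maximally entangled state, gives $O(\sqrt{N/r})$.

Taking $N=2^{b_2}$ and $r=1$ proves the claim for $b_2\ge3$. For $b_2\le2$, distinguishing $I$ from $-I$ suffices. ∎

**Remark 4.4.** For a marked $n$-qubit state, the first $n/2$ certificate qubits save at most a constant factor. After that, the cost falls by a factor of two per qubit. Aaronson and Kuperberg conjectured that $O(\sqrt{2^n/m})$ queries suffice even with $m\ll2n$ classical bits [2, arXiv version, footnote 4]. By (4), this fails whenever $m\to\infty$ and $m\le n/2$.

The expected bound $2^{\Delta/2}$ does hold when there are few instances. The argument follows Newman's removal of shared randomness [10].

**Corollary 4.5 (Few Instances).** *If $F$ has $R$ yes-instances and $\Delta=b_2-b_1\ge0$, then*
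$$Q_{b_1}(F)=O\Big(2^{\Delta/2}\sqrt{1+2^{-b_1}\log(2R)}\;Q_{b_2}(F)\Big).$$

**Proof.** Put $d=2^{b_1}$ and $D=2^{b_2}$. Let $k$ be the least power of two that is at least $\max\{d,11\ln(2R)\}$, or $D$ if that is smaller. Choose a top unit eigenvector of $A$ for each yes-instance. By a union bound, some $k$-dimensional subspace captures squared length at least $k/(2D)$ of each of them. Applying (1) inside this subspace gives $\alpha\ge\sqrt{k/(2D)}\cdot d/k$. Now use Lemma 4.2. ∎

## 5. Applications and Further Examples

### 5.1 Boolean Inputs

The problem $\mathrm{MARK}$ uses an oracle that acts on quantum states. We now show that this is not the cause of the steeper trade-off.

**Theorem 5.1 (Transfer Theorem).** *For every real problem $F$ and every $B$, there is a Boolean problem $F'$ with $Q_b(F')=\Theta(Q_b(F))$ for all $b\le B$.*

We encode $U$ in the correlation between two random tables. Hiding $U$ is not enough. The prover and verifier could use table entries as shared randomness to agree on a subspace, as in Corollary 4.5. To prevent this, we will overwrite the entries that the verifier queries heavily.

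**The construction.** Fix $\eta>0$, sufficiently small in terms of $F$. Let $E=\mathbb R^{m\times N}$ with standard Gaussian measure, where $m$ is a large multiple of $N$. Choose a finite set $\Sigma$ of real $m\times N$ isometries and a measurable map $\rho:E\to\Sigma$ such that
$$\mathbb E\|\rho(X)-X/\sqrt m\|_{\rm Frob}^2\le(\eta/16)^2.$$
To obtain $\rho$, round the polar factor of $X$ to a fine net. That factor is within $\|X^TX/m-I\|_{\rm Frob}$ of $X/\sqrt m$, and this quantity tends to zero in $L^2$ as $m$ grows.

Let $M$ be a power of two and let $H$ be the orthogonal $M\times M$ Hadamard matrix. A *word* is a sequence $(S_1,\dots,S_M,S'_1,\dots,S'_M)\in\Sigma^{2M}$. Its two halves define isometries
$$\mathbf S=M^{-1/2}\sum_y|y\rangle\otimes S_y,\qquad\mathbf S'=M^{-1/2}\sum_z|z\rangle\otimes S'_z.$$
The word *encodes* $U$ if
$$\|(H\otimes I)\mathbf S-\mathbf S'U\|\le\eta.\tag{5}$$
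For small $\eta$, a word encodes at most one instance of $F$. Let $F_M$ consist of the words that encode instances of $F$, with the corresponding answers. To make it Boolean, name the symbols by bit strings of equal length and write each symbol $s$ as its Hadamard codeword $((-1)^{j\cdot s})_j$.

The *random word* for $U$ is defined from independent Gaussians $X_1,\dots,X_M\in E$ by
$$Z_z=\sum_yH_{zy}X_y,\qquad Y_z=Z_zU^T,\qquad S_y=\rho(X_y),\qquad S'_z=\rho(Y_z).$$
Both $Y$ and $Z$ are orthogonal images of $X$. With $X_y/\sqrt m$ and $Y_z/\sqrt m$ in place of the symbols, the left side of (5) would vanish. Its mean is therefore at most $\eta/8$, and it is at most $\eta/2$ with probability at least $3/4$.

To *erase* a position is to overwrite it with a fixed symbol. Erasing $o(M)$ positions changes the left side of (5) by $o(1)$.

**The upper bound.** One query reads a symbol from its codeword [22], and one more uncomputes it. We can thus apply a unitary extension of $\mathbf S$, then $H$, and then the inverse of a unitary extension of $\mathbf S'$, all in four queries.

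By (5), this circuit maps $v\otimes|0\rangle$ to within $\eta\|v\|$ of $Uv\otimes|0\rangle$. Its inverse does the same for $U^{-1}$. Substitute these circuits into an optimal verifier for $F$ whose error has been reduced to $1/10$. That verifier makes $O(Q_0(F))$ queries, so one choice of $\eta$ gives
$$Q_b(F_M)=O(Q_b(F))\quad\text{for all $b$ and $M$}.\tag{6}$$

**Setting up the lower bound.** Fix $b$ and put $d=2^b$. For each $M$, take an optimal verifier for $F_M$ and reduce its error to $1/10$. It makes $q=O(Q_b(F_M))$ queries. Split each query into two *steps*, one for each half of the word. By (6), the number of steps is at most some $\ell$ independent of $M$.

Run this verifier on the random word for $U$, with some fixed set of positions erased. Its states are vector-valued functions $\Psi(X)$. We write $|\Psi|$ for the pointwise norm and $\|\Psi\|$ for the $L^2$ norm. Absorb the phases from erased positions into the following fixed unitary. Each step then has the form
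$$T_\beta=\Pi_\perp+\sum_{y,j}\beta_j(\xi_y)\,\Pi_{y,j},\qquad\beta_j(v)=(-1)^{j\cdot\rho(v)}.$$
Here $\xi$ is $X$ or $Y$, and $y$ ranges over the unerased positions of the corresponding half. The projector $\Pi_{y,j}$ selects an active query to address $(y,j)$, and $\Pi_\perp$ selects everything else. Put $\Pi_y=\sum_j\Pi_{y,j}$.

We will also use this formula with other functions $\beta_j$. A *$\beta$-run* is the resulting computation for one instance $U$, started from one basis vector of $\mathbb C^d$. For the rest of this proof, constants may depend on $F,\rho,b,\ell$ and $\beta$. They never depend on $M$, the verifier or the erased set, and $o(1)$ refers to $M\to\infty$.

If $\Psi$ is a polynomial of degree at most $k$, then
$$\|(T_\beta-T_{\beta'})\Psi\|\le3^{k/2}\max_j\|\beta_j-\beta'_j\|_4\;\|\Psi\|.\tag{7}$$
This follows by applying Hölder's inequality and hypercontractivity to each of the orthogonal pieces $\Pi_{y,j}\Psi$.

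**Lemma 5.2 (Bounded Degree).** *Suppose $|\beta_j|=1$ for all $j$. For every $\varepsilon>0$ there is a $k$ such that every state of every $\beta$-run is within $\varepsilon$ of its projection onto polynomials of degree at most $k$.*

**Proof.** We use induction on the number of steps. The initial state is constant, and fixed unitaries preserve degree. Suppose $\Psi$ is within $\varepsilon/2$ of its projection $\Psi_0$ onto degree at most $k$. Choose polynomials $p_j$ with $\|\beta_j-p_j\|_4\le3^{-k/2}\varepsilon/2$. Since $T_\beta$ is unitary, (7) shows that $T_\beta\Psi$ is within $\varepsilon$ of $T_p\Psi_0$. The latter has degree at most $k+\max_j\deg p_j$. ∎

We next smooth the queries. Apply Lemma 5.2 to the true functions $\beta_j$, with $\varepsilon=1/(600\ell\sqrt d)$. Choose $\tilde\beta_j=e^{i\theta_j}$, with $\theta_j$ real, smooth and compactly supported, such that $\|\beta_j-\tilde\beta_j\|_4\le3^{-k/2}\varepsilon$.

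By (7), $\|(T_\beta-T_{\tilde\beta})\Psi\|\le3\varepsilon$ for each state $\Psi$ of a true run. The final states of the true and smoothed runs thus differ by at most $3\ell\varepsilon$. Their acceptance operators $A(X)$ and $\tilde A(X)$ satisfy
$$\mathbb E\|A(X)-\tilde A(X)\|\le6\ell\varepsilon\sqrt d=1/100,\tag{8}$$
whatever positions are erased. We keep $\tilde\beta$ fixed from now on.

**Lemma 5.3 (Erasure).** *One can erase $O(\sqrt M)$ positions, the same for all $U$, so that the following holds with $\tau=o(1)$. If $\Psi$ enters a step of a $\tilde\beta$-run, then $\|\Pi_y\Psi\|^2\le\tau$ for every unerased position $y$ of that step.*

**Proof.** Call $\|\Pi_y\Psi\|^2$ the *weight* of $y$ in that step. Let $\nu$ be the number of runs, which is $d$ times the number of instances of $F$. Suppose that all unerased positions have weight at most $\tau_t$ in the first $t$ steps, where $1/M\le\tau_t=o(1)$. This holds vacuously for $\tau_0=1/M$.

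Erase each position whose weight in step $t+1$ exceeds $\sqrt{\tau_t}$ in some run. There are at most $\nu/\sqrt{\tau_t}\le\nu\sqrt M$ such positions. Their total weight in any earlier step was at most $\nu\sqrt{\tau_t}$.

By the hybrid argument, the states entering the first $t+1$ steps move by at most $2t\sqrt\nu\,\tau_t^{1/4}$. For large $M$ we have $\tau_t\le\sqrt{\tau_t}$, so we may take
$$\tau_{t+1}=(1+2t\sqrt\nu)^2\sqrt{\tau_t}=o(1).$$
Repeat this at most $\ell$ times. ∎

Fix this erased set.

**Lemma 5.4 (Concentration).** *For each instance $U$, we have $\mathbb E\|\tilde A(X)-\mathbb E\tilde A\|=o(1)$.*

**Proof.** An entry $f(X)$ of $\tilde A(X)$ is the inner product of the accepting parts of two final states. By the product rule, $\nabla f$ is a sum of at most $2\ell$ terms, one for each step of the two runs.

Express one such term in the coordinates $\xi$ of its step, which preserves its length. Its blocks at erased positions vanish. Up to conjugation, its block at an unerased position $y$ is
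$$\sum_j\nabla\tilde\beta_j(\xi_y)\,\langle\chi,\Pi_{y,j}\Psi\rangle,$$
where $\Psi$ enters the step and $|\chi|\le1$. If $L$ bounds the gradients of the $\tilde\beta_j$, this block has length at most $L\,|\Pi_y\chi|\,|\Pi_y\Psi|$. The whole term therefore has length at most $L\max_y|\Pi_y\Psi|$.

Given $\delta>0$, use Lemma 5.2 to find a projection $\Psi_0$ of degree at most $k$ within $\delta$ of $\Psi$. Then $\|\Pi_y\Psi_0\|^2\le\tau$ and $\sum_y\|\Pi_y\Psi_0\|^2\le1$. Hypercontractivity gives
$$\big\|\max_y|\Pi_y\Psi|\big\|_2\le\delta+\Big(\sum_y\|\Pi_y\Psi_0\|_4^4\Big)^{1/4}\le\delta+3^{k/2}\tau^{1/4}.$$
Letting $M\to\infty$ and then $\delta\to0$ shows that $\mathbb E|\nabla f|^2=o(1)$. Apply the Poincaré inequality to each of the $d^2$ entries. ∎

**Lemma 5.5 (Simulation).** *There is a verifier with a $b$-qubit certificate and $2q$ queries to $U$ whose acceptance operator $\hat A(U)$ satisfies $\|\hat A(U)-\mathbb E\tilde A\|=o(1)$ for every instance $U$.*

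**Proof.** The simulator holds the Gaussian space $L^2(E^M)$ as an extra register, initially in the constant function $1$. If it could apply every smoothed step to this register exactly, its acceptance operator would be $\mathbb E\tilde A$. Only the steps with $\xi=Y$ depend on $U$. We find a change of basis that makes these steps cheap and barely affects the others.

Write $L^2(E^M)=\bigotimes_zL^2(E)$ using the independent coordinates $Z_z$. On $L^2(E)$, the unitary $(uh)(v)=h(vU^T)$ preserves each Hermite degree. Factor it as $u=u_2u_1$, where $u_1$ acts as $u$ on degree one, $u_2$ acts as $u$ on degrees at least two, and each is the identity elsewhere.

Put $\Gamma=u_2^{\otimes M}$. This unitary preserves degree and fixes $1$. It also commutes with the verifier's fixed unitaries and final measurement.

*Steps with $\xi=Y$.* Multiplication by $\tilde\beta_j(Z_zU^T)$ is the operator $u\tilde\beta_ju^{-1}$ on factor $z$. Hence
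$$\Gamma^{-1}T_{\tilde\beta}\Gamma=R\,T^0R^{-1},\qquad R=\Pi_\perp+\sum_z\Pi_z\otimes(u_1)_z,$$
where $T^0$ is the same step with $Z$ in place of $Y$. The operator $T^0$ does not depend on $U$.

The functions of degree one are $v\mapsto\operatorname{Tr}(w^Tv)$ with $w\in\mathbb C^{m\times N}$, and $u_1$ sends $w$ to $wU$. So on a fixed subspace $R$ applies $U^T=U^{-1}$ to one tensor factor, and on the complement it is the identity. Each of $R$ and $R^{-1}$ therefore costs one query.

*Steps with $\xi=X$.* Let $x$ be multiplication by one entry of $X_y$, and let $x_z$ be multiplication by the same entry of $Z_z$. Then $x=\sum_zH_{zy}x_z$. By hypercontractivity, these operators have norm at most some $C_k$ on polynomials of degree at most $k$.

Put $c_z=\Gamma^{-1}x_z\Gamma-x_z$. This operator acts only on factor $z$ and is symmetric on polynomials. It annihilates the constant function, because $u_2$ fixes degrees zero and one. Therefore $c_z=n_zc_zn_z$, where $n_z$ projects away the constants in factor $z$.

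Let $\Phi$ have degree at most $k$. Each of its Hermite terms involves at most $k$ factors, so $\sum_z\|n_z\Phi\|^2\le k\|\Phi\|^2$. The vector
$$\Phi'=(\Gamma^{-1}x\Gamma-x)\Phi=\sum_zH_{zy}c_z\Phi$$
has degree at most $k+1$. Since $|H_{zy}|=M^{-1/2}$,
$$\|\Phi'\|^2\le\frac{2C_k}{\sqrt M}\sum_z\|n_z\Phi'\|\,\|n_z\Phi\|\le\frac{2C_k(k+1)}{\sqrt M}\,\|\Phi'\|\,\|\Phi\|.$$

Thus $\Gamma^{-1}x\Gamma-x$ has norm $O(M^{-1/2})$ on each fixed degree. Both $x$ and $\Gamma^{-1}x\Gamma$ raise degree by at most one. By telescoping, the same estimate holds for any fixed polynomial in the entries of $X_y$. Applying it to the orthogonal pieces $\Pi_{y,j}\Phi$ gives, for fixed polynomials $p_j$,
$$\|(\Gamma^{-1}T_p\Gamma-T_p)\Phi\|\le C_{k,p}M^{-1/2}\|\Phi\|.$$

Now let $\Psi$ be a state of a $\tilde\beta$-run and let $\delta>0$. By Lemma 5.2, $\Gamma^{-1}\Psi$ is within $\delta$ of its projection onto some fixed degree $k$. Choose $p_j$ with $\|\tilde\beta_j-p_j\|_4\le3^{-k/2}\delta$. Using (7) twice,
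$$\|(\Gamma^{-1}T_{\tilde\beta}\Gamma-T_{\tilde\beta})\,\Gamma^{-1}\Psi\|\le4\delta+C_{k,p}M^{-1/2}.$$
Since $\delta$ is arbitrary, the left side is $o(1)$.

*The simulator.* It applies $RT^0R^{-1}$ for each $Y$-step, and applies the $X$-steps and fixed unitaries unchanged. The vectors $\Gamma^{-1}\Psi$ start at its initial state and follow each of its operations up to error $o(1)$. There are at most $\ell$ steps, and $\Gamma$ commutes with the final measurement. The two acceptance operators therefore agree up to $o(1)$. ∎

**Proof of Theorem 5.1.** Let $M$ be large and fix an instance $U$. We have shown that:

- the erased random word encodes $U$ with probability at least $3/4$;
- $\|A(X)-\tilde A(X)\|\le1/10$ with probability at least $9/10$, by (8);
- $\|\tilde A(X)-\hat A(U)\|\le1/10$ with probability $1-o(1)$, by Lemmas 5.4 and 5.5.

Some $X$ satisfies all three conditions. Hence $\|\hat A(U)\|\ge0.7$ on yes-instances and $\|\hat A(U)\|\le0.3$ on no-instances. The simulator verifies $F$, so $Q_b(F)\le2q=O(Q_b(F_M))$. Choose $M$ large enough for every $b\le B$ and combine this with (6). ∎

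**Corollary 5.6 (Tightness for Boolean Functions).** *For every $b$ there is a partial Boolean function that can be verified with $b$ certificate qubits and $O(1)$ queries, and whose query complexity with $b-\Delta$ qubits is $\Theta(\min\{2^\Delta,2^{b/2}\})$ for every $0\le\Delta\le b$.*

**Proof.** Combine Theorems 4.1 and 5.1. ∎

### 5.2 Certificate Qubits as a Computational Resource

Table 1 compares the value of $\Delta=b_2-b_1$ additional certificate symbols in three settings.

| Verifier | Certificate | Largest speed-up |
|---|---|---|
| deterministic | classical | $O(2^\Delta)$ [1] |
| quantum | classical | $\Theta(2^{\Delta/2})$ [4, 5] |
| quantum | quantum | $\Theta(\min\{2^\Delta,2^{b_2/2}\})$ |

*Table 1. The last two rows count queries.*

Theorem 4.1 relates two certificate lengths at a time. There are essentially no further relations among more than two.

**Theorem 5.7 (All Trade-off Curves).** *Let $q(0)\ge\dots\ge q(B)\ge1$ satisfy $q(a)\le\sigma(a,b)\,q(b)$ whenever $a\le b$. Some partial Boolean function $F$ satisfies, for all $b\le B$,*
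$$Q_b(F)=\Omega(q(b))\quad\text{and}\quad Q_b(F)=O\Big(q(b)\sqrt{\log(2q(0))}\Big).$$

**Proof.** For each $a\le B$ we construct a real problem $F_a$ that meets the lower bound at $b=a$ and the upper bound at every $b$. This suffices. Make each $F_a$ Boolean by Theorem 5.1, prefix its inputs with the Hadamard codeword of $a$, pad them to a common length, and take the union. One query reveals $a$, so
$$\max_aQ_b(F_a)\le Q_b(F)\le1+\max_aQ_b(F_a).$$

Put $d=2^a$, and let $s$ be the power of two with $s\le q(a)<2s$. The hypotheses give $q(b)\ge s$ for $b\le a$, and
$$q(b)\ge s\max\{2^{a-b},2^{-b/2}\}\quad\text{for }b\ge a.\tag{9}$$

If $s<4$, let $F_a$ distinguish $I$ from $-I$. If $4\le s\le d$, take $F_a=\mathrm{MARK}_{sd,\,d/s}$. By (4), its complexity is $\Theta(\max\{1,\min\{s,s2^{a-b}\}\})$, as required.

In the remaining case, $s\ge\max\{4,2d\}$. Put $N=s^2$. We use marked states drawn from a small family.

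Fix an isometry $V$ as in Lemma 4.3, and let $x\in\mathbb R^N$ be a standard Gaussian. Split $x=x'+x''$ along $L_{1/d}$ and its orthogonal complement. The complement has dimension at most $d^2\le N/4$. We have three estimates:

- By (2) and Markov's inequality, $\|(x'^T\otimes I)V\|\le80$ with probability at least $9/10$.
- Since $\dim L_{1/d}\ge3N/4\ge12$, Chebyshev's inequality gives $|x'|^2\ge N/4$ with probability at least $5/8$.
- Independently of $x'$, all coordinates of $x''$ in an orthonormal basis of the complement are at most $1/d$ in absolute value with probability at least $(3d)^{-d^2}$. In that case $|x''|\le1$.

So a uniformly random real unit vector $\psi=x/|x|$ satisfies $\|(\psi^T\otimes I)V\|\le162/s$ with probability at least $p=\frac12(3d)^{-d^2}$.

We next handle all $V$ at once. Write $V=\sum_i|i\rangle\otimes V_i$. Then
$$\|(\psi^T\otimes I)V\|^2=\Big\|\sum_{i,j}\psi_i\psi_jV_i^\dagger V_j\Big\|.$$
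This depends on $V$ only through the $Nd\times Nd$ matrix $(V_i^\dagger V_j)_{i,j}$, whose entries have modulus at most one. Changing every entry by at most $1/(N^2d)$ changes the value by at most $1/N$. Hence $\exp(\mathrm{poly}(N))$ isometries represent all $V$ to this accuracy.

By a union bound over the representatives, there is a family of $R=\mathrm{poly}(N)/p$ unit vectors that contains, for every $V$, a vector with $\|(\psi^T\otimes I)V\|\le163/s$. Let $F_a$ distinguish $I$ from the reflections $I-2\psi\psi^T$ of this family. By (3), $Q_a(F_a)=\Omega(s)$.

For the upper bound, one query suffices when $2^b\ge N$, and Theorem 4.1 gives $Q_b(F_a)=O(s)$ for every $b$. Finally, $\log(2R)=O(d^2\log s)$. For $d\le2^b\le N$, Corollary 4.5 therefore gives
$$Q_b(F_a)=O\Big(s\max\{2^{a-b},2^{-b/2}\}\sqrt{\log s}\Big).$$
Comparing with (9) completes the proof. ∎

### 5.3 Relativized Separations

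**Corollary 5.8 (Verification Time).** *Relative to some unitary oracle, a language $L$ has a linear-size quantum verifier with $n$-qubit certificates. Every uniform family of circuits that verifies $L$ with $b(n)\le n$ certificate qubits has size $\Omega(\min\{2^{n-b(n)},2^{n/2}\})$ for infinitely many $n$.*

**Proof.** The oracle supplies an instance $U_n$ of $\mathrm{MARK}_{2^n,1}$ for each $n\ge3$. The Hadamard test verifies $L=\{1^n:U_n\ne I\}$.

List all uniform circuit families so that each occurs infinitely often. For the next family on the list, choose $n$ larger than every length fixed so far. Set $U_{n'}=I$ for every unfixed $n'\neq n$ that is smaller than $n$ or is queried by the circuit for input $1^n$.

If this circuit makes fewer than $Q_{b(n)}(\mathrm{MARK}_{2^n,1})$ queries to $U_n$, it errs on some instance, and we take that instance as $U_n$. Otherwise we set $U_n=I$. Equation (4) gives the claim. ∎

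## 6. Comments

The factor $2^\Delta$ has a simple reading in (1). One factor $2^{\Delta/2}$ pays for guessing the missing qubits. The other pays for their entanglement with the qubits that were sent. Lemma 4.3 shows that no encoding of the certificate avoids this second cost on all instances.

The results have three limitations. First, the lower bounds concern queries and oracles, so they separate no unrelativized classes. Second, the Boolean inputs of Theorem 5.1 are extremely long, and we give no useful bound on their length. We therefore do not obtain Corollary 5.8 with a classical oracle. Third, Theorem 5.7 leaves a gap of $\sqrt{\log(2q(0))}$.

The second limitation suggests the main open question. By Corollary 4.5, a function with the behavior of Corollary 5.6 must have $\Omega(2^b)$ input bits. We do not know whether $2^{O(b)}$ bits suffice.

## 7. Declaration of Generative AI

This paper, including its proofs, was produced by an AI system (Claude). It has not been independently refereed.
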